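\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cond}{\,;\,}
\newcommand{\Th}{\bm{\theta}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\f}{\bm{f}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\zero}{\bm{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sk}{\s^{\mathrm{KSA}}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
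\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}{\Large\bf
The Value of Latent Information in Simulation-Based Inference: Inferostatic Charge, Minimax Score Estimation, and the Cost of a Local Measurement}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We determine how many simulated events are needed to learn the score of a $d$-parameter model at a prescribed reference point, with and without latent information from the simulator. The difference is governed by a bound $\tau$ on the root mean square of $\Delta_{\Th}p/p$, a function we call the inferostatic charge. Suppose that the scores and joint scores are bounded, that each score component is one of $2^k$ known candidates, and that $\tau\ge\ln^2 d$. With $n\ge k$ simulator calls, the minimax squared error per component is of order $k/n$ when joint scores are available, and of order $\min\{1,(\tau k/n)^{2/3}+\tau\sqrt{k/(nd)}\}$ when they are not. The constants are universal. The black-box lower bound covers every adaptive method, and Kernel Score Estimation with a Gaussian kernel attains it. We also treat the measurement of parameters near the reference point from a sufficiently large number $N$ of observed events, for $\tau\le d$ and a bounded Fisher matrix. In the worst case an efficient measurement takes on the order of $N+\tau k$ black-box calls, while $O(N+k)$ calls suffice with latent information.

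\tableofcontents

\section{Introduction}

Many measurements in the physical sciences are made with a model that exists only as a computer program. The program takes a parameter $\Th=(\theta_1,\dots,\theta_d)$ and returns a random event $\x$, whose density $p(\x\cond\Th)$ cannot be evaluated. Machine Learning (ML) methods recover the functions needed for inference from the generated events (see \cite{frontier} for a review). Simulation is expensive, so a central question about these methods is how many events they need.

The answer depends on what the program reveals. Let $\z$ denote its latent variables. Three relevant objects are
\begin{subequations}
\begin{align}
 \s(\x\cond\Th)&\equiv\nabla_{\Th}\ln p(\x\cond\Th),\\
 \s_{\rm lat}(\x,\z\cond\Th)&\equiv\nabla_{\Th}\ln p_{\rm lat}(\x,\z\cond\Th),\\
 I(\Th)&\equiv\int d\x\;p(\x\cond\Th)\,\s(\x\cond\Th)\,\s(\x\cond\Th)^{\top},
\end{align}
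\end{subequations}
called the score, the joint score and the Fisher matrix. When the joint score can be extracted, the identity $\E[\s_{\rm lat}\,|\,\x]=\s$ turns score estimation into regression. This is known as mining gold \cite{gold,guide}. Kong, Matchev, Mrenna and Shyamsundar \cite{source} showed that the score can also be learned from a black box. Their Kernel Score Estimation (KSE) displaces all parameters at random and regresses the displacement on the event.

Both routes lead to the same function, but they need not cost the same. How many more events does a black box require when there are many parameters? Could a better kernel, architecture or sequential design remove the difference? In this paper we answer these questions in the minimax sense, for inference around a prescribed reference point.

\subsection{Applications of the Score at a Reference Point}

We put the reference point at the origin and write $\s_0(\x)\equiv\s(\x\cond\zero)$.

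\medskip\noindent\textbf{Optimal observables.} For parameters near the origin, the sample mean of $\s_0$ is asymptotically sufficient. This is the basis of the \textsc{Sally} method \cite{guide}, where the origin is the Standard Model.

\medskip\noindent\textbf{Tuning and systematic uncertainties.} To first order, the weight $1+\Th\cdot\s_0(\x)$ converts a nominal sample into a sample at $\Th$. One function therefore gives the linear response of every distribution to every nuisance parameter. In this application $d$ is often large, and latent information is often unavailable \cite{snowstorm}.

\subsection{Related Results and New Contributions in This Work}

\begin{table}[t]
\centering
\caption{Worst-case numbers of simulator calls. The hypotheses are given in the theorems cited. Constants are universal in the first row. In the other rows they depend on the fixed accuracy and on the prior width or the noise density.}
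\label{tab:landscape}
\medskip
\begin{tabular}{m{.40\textwidth}cc}
\toprule
Task & Black box & Latent information\\
\midrule
Score to small squared error $\varepsilon$ (Theorem~\ref{thm:main}) & $\Theta\!\left(\dfrac{\tau k}{\varepsilon^{3/2}}+\dfrac{\tau^2k}{d\,\varepsilon^2}\right)$ & $\Theta\!\left(\dfrac k\varepsilon\right)$\\
\midrule
Efficient local measurement from $N$ events (Theorem~\ref{thm:measure}) & $\Theta(N+\tau k)$ & $O(N+k)$\\
\midrule
Score for additive noise and an unknown detector (Theorem~\ref{thm:noise}) & $\Theta(k\sqrt d)$ & $O(k)$\\
\bottomrule
\end{tabular}
\end{table}

The closest work is \cite{source}, which derives the bias and variance of KSE to leading order in the kernel width. The earlier SnowStorm method \cite{snowstorm} uses per-event Gaussian displacements to extract gradients of distributions, and checks linearity by comparing the displaced and nominal samples. Khoo et al.\ \cite{khoo} study the Gaussian version of the regression and bound its population bias. The benefit of score information has been measured numerically, for example in \cite{gold,ko,shen}. We know of no earlier lower bound that quantifies it for score learning.

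Simultaneous and one-at-a-time variations are compared in \cite{spall,roe}. Lower bounds for gradient estimation or optimization from noisy values of a scalar function appear in \cite{duchi,alab,lam}. Our unknown is instead a function of the event, and the experimenter cannot choose which events occur. Gerber and Polyanskiy \cite{gerber} determine the trade-off between observed and simulated sample sizes for two hypotheses, where there is no parameter to displace.

Table~\ref{tab:landscape} summarizes our results. There are four contributions.
\begin{enumerate}
\item In Sections~\ref{sec:charge} and \ref{sec:kse}, we introduce the \textbf{inferostatic charge} and show that it bounds the error of KSE at finite width, with no assumption on third derivatives.
\item In Section~\ref{sec:task1}, we find the \textbf{minimax error with and without latent information}, for bounded scores and $\tau\ge\ln^2d$. The result is sharp in $n$, $d$, $k$ and $\tau$ simultaneously.
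\item In Section~\ref{sec:task2}, we show that the factor $\tau$ is also paid in a \textbf{local parameter measurement}, even by methods that never estimate a score.
\item In Section~\ref{sec:task3}, we show that the obstruction occurs for every sufficiently smooth \textbf{independent additive noise} observed through an unknown invertible detector.
\end{enumerate}
Section~\ref{sec:conclusions} discusses the scope of the results. The proofs are in the appendices. They use the hypercube method for lower bounds \cite{tsybakov} and standard Gaussian and information inequalities \cite{blm}.

\section{Framework: The Inferostatic Charge}\label{sec:charge}

Throughout, $\Th\in\R^d$ with $d\ge3$, and the event space is arbitrary. The density $p$ is jointly measurable, positive, and twice continuously differentiable in $\Th$, and $\tr I(\Th)$ is bounded. The letters $c$ and $C$ denote positive universal constants, unless a subscript shows a dependence.

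In the electrostatic analogy of \cite{source}, $\ln p$ is a potential and $\s$ is its field. We add the \emph{inferostatic charge}
\begin{equation}
 \boxed{\;\rho(\x\cond\Th)\equiv\frac{\Delta_{\Th}\,p(\x\cond\Th)}{p(\x\cond\Th)}=\nabla_{\Th}\cdot\s+|\s|^2\;}
\end{equation}
so that $p\rho$ is the source of the flux $p\,\s$. Our assumptions are
\begin{subequations}\label{eq:class}
\begin{alignat}{2}
 \int d\x\;p(\x\cond\Th)\,\rho^2(\x\cond\Th)&\le\tau^2,\qquad&&\forall\,\Th,\label{eq:tau}\\
 |s_i(\x\cond\Th)|&\le1,&&\forall\,i,\x,\Th,\label{eq:bounded}\\
 s_{0,i}&\in\F_i,&&\forall\,i.\label{eq:real}
\end{alignat}
\end{subequations}
Each $\F_i$ is a known set of at most $2^k$ functions with values in $[-1,1]$, where $k\ge1$ is an integer, and $\F\equiv\F_1\times\dots\times\F_d$. One can think of $k$ as the number of bits describing the network or histogram for one output. For bounded scores, the constant in \eqref{eq:bounded} fixes the units of the parameters. We write $\mathcal S(\F,\tau)$ for the set of simulators satisfying \eqref{eq:class}.

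\subsection*{Two kinds of access}
A \emph{black-box procedure} makes $n$ calls. In each call it chooses any $\Th\in\R^d$, possibly at random and using all earlier outputs, and receives a fresh event from $p(\cdot\cond\Th)$. It knows $\F$ and $\tau$, and its computation is unrestricted. This covers KSE, likelihood ratio classifiers with any distribution of parameter pairs, InferoStatic Networks, and sequential density estimators.

A \emph{latent procedure} also receives the joint score and joint likelihood ratios of each event. Here we allow any latent representation whose joint score has components in $[-1,1]$. The choice $\z=\x$ always qualifies, so both kinds of procedure face the same set of observable distributions.

The error of an estimate $\hat\s$ is
\begin{equation}
 \Err(\hat\s)\equiv\frac1d\int d\x\;p(\x\cond\zero)\,|\hat\s(\x)-\s_0(\x)|^2 .
\end{equation}

\subsection*{The size of the charge}
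In the following examples we assume that derivatives can be taken under integral signs.
\begin{enumerate}
\item \textbf{Detectors.} If $\x$ is obtained from $\z$ by a $\Th$-independent random map, the charge of $\x$ is the conditional expectation of the charge of $\z$. A bound \eqref{eq:tau} at the latent level therefore holds at the observable level.
\item \textbf{Sequential programs.} Let $p(\z\cond\Th)=\prod_ip_i(z_i\,|\,z_{<i}\cond\theta_i)$. Then $\rho=\sum_i\partial_i^2p_i/p_i$ is a sum of martingale differences. If their second moments are bounded, $\tau=O(\sqrt d)$, however strongly the steps depend on each other.
\item \textbf{Log-concave exponential families.} For natural parameters, $\rho=|\s|^2-\tr I$. The thin-shell theorem \cite[Theorem 1.1]{kl} states that $\var|X|^2\le Cd$ for every centered log-concave $X\in\R^d$ with identity covariance. Suppose the sufficient statistic is log-concave and $I(\Th)\preceq\Id$ for all $\Th$. Adding independent Gaussian noise of covariance $\Id-I$ to $\s$ gives such an $X$, with $\var|\s|^2\le\var|X|^2$. So $\tau\le C\sqrt d$.
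\end{enumerate}
The charge can also be of order $d$, for instance when the rate of a common type of event responds to $|\Th|^2$ with a coefficient of order one.

\section{Methodology: Kernel Score Estimation with Many Parameters}\label{sec:kse}

\subsection{Intuition and Motivation}

We use KSE with a Gaussian kernel of width $\lambda$ and the linear difference function. A training point is generated as
\begin{equation}\label{eq:train}
 \Th\sim\mathcal N(\zero,t\,\Id),\qquad \x\sim p(\cdot\cond\Th),\qquad \y=\Th/t,\qquad t\equiv\lambda^2 .
\end{equation}
Let $\E_t$ be the expectation under \eqref{eq:train}, let $\E_0$ be the expectation at $\Th=\zero$, and let $\|\f\|_t^2\equiv\E_t|\f(\x)|^2$. Regression of $\y$ on $\x$ learns the Kernel Score Approximation $\sk(\x)\equiv\E_t[\y\,|\,\x]$. Each target component has variance $1/\lambda^2$, so we would like a wide kernel.

Consider $\x\sim\mathcal N(\Th,\Id)$. Here $\sk=\s_0/(1+\lambda^2)$, so a small constant width gives a small relative bias in every dimension. However, the displacement raises the mean of $|\x|^2$ by $\lambda^2d$, while the standard deviation of $|\x|^2$ at the reference point is $\sqrt{2d}$. For $\lambda^2\gg d^{-1/2}$, training events and reference events lie in nearly disjoint shells. A flexible regressor can then be accurate on the first shell and wrong on the second. A similar constraint underlies the square-root law of covert communication \cite{covert}.

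In general the training density evolves in $t$ by the heat equation, whose generator is $\Delta_{\Th}/2$. It stays close to the reference density as long as $\lambda^2\tau\ll1$. This suggests that the target variance can be brought down to order $\tau$, compared with order one for the joint score.

\subsection{Error Bounds at Finite Width}

The first bound applies to any regressor, however it was trained.

\begin{proposition}\label{prop:transfer}
Assume \eqref{eq:tau} and \eqref{eq:bounded}. For every $\lambda>0$ and every $\hat\s$ with components in $[-1,1]$,
\begin{equation}\label{eq:transfer}
 \boxed{\;\sqrt{\Err(\hat\s)}\;\le\;\frac{\|\hat\s-\sk\|_{t}}{\sqrt d}+2\tau\left(\lambda^2+\lambda\sqrt{2/d}\right).}
\end{equation}
\end{proposition}

The square of the first term is the excess mean-square loss on the training distribution. The second term accounts for both the bias and the change of distribution. Next, draw $n$ independent points $(\x^{(l)},\y^{(l)})$ from \eqref{eq:train} and set
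\begin{equation}\label{eq:ls}
 \hat s_i\in\argmin_{f\in\F_i}\;\sum_{l=1}^n\big(y^{(l)}_i-f(\x^{(l)})\big)^2 .
\end{equation}

\begin{proposition}\label{prop:ls}
Assume \eqref{eq:tau}, and let $0<\lambda\le1$. Under \eqref{eq:bounded}, the estimate \eqref{eq:ls} satisfies
\begin{equation}\label{eq:fast}
 \E\Err(\hat\s)\le C\left[\min_{\f\in\F}\Err(\f)+\frac{k}{n\lambda^2}+\tau^2\lambda^4+\frac{\tau^2\lambda^2}{d}\right].
\end{equation}
Suppose instead only that $\tr I(\Th)\le B^2d$ for all $\Th$, and that the candidates take values in $[-B,B]$, where $B\ge1$. Then
\begin{equation}\label{eq:slow}
 \E\Err(\hat\s)\le\min_{\f\in\F}\Err(\f)+CB^2\left[\sqrt{\frac{k}{n\lambda^2}}+\tau\lambda^2+\frac{\tau\lambda}{\sqrt d}\right].
\end{equation}
\end{proposition}

Neither bound needs \eqref{eq:real}, so infinite classes can be handled through finite nets. The proofs are in Appendix~\ref{app:upper}.

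\medskip\noindent\textbf{Choosing $\lambda$:} Balancing the terms of \eqref{eq:fast} gives
\begin{equation}\label{eq:width}
 \lambda^2=\min\left\{\Big(\frac{k}{n\tau^2}\Big)^{1/3},\ \Big(\frac{kd}{n\tau^2}\Big)^{1/2}\right\},
\end{equation}
which is at most $1$ when $n\ge k$ and $\tau\ge1$.

\section{Tasks and Results}

\subsection{Task 1: Learning the Score}\label{sec:task1}

Define the minimax error
\begin{equation}
 \mathcal R\equiv\sup_{\F}\;\inf_{\text{procedures}}\;\sup_{p\in\mathcal S(\F,\tau)}\E\Err(\hat\s).
\end{equation}
The outer supremum is over event spaces and candidate sets with $|\F_i|\le2^k$. We write $\mathcal R_{\rm bb}$ for black-box procedures and $\mathcal R_{\rm lat}$ for latent procedures. For $\mathcal R_{\rm lat}$, the inner supremum also runs over the latent representations.

\begin{theorem}\label{thm:main}
For all $d\ge3$, $\tau\ge\ln^2d$ and $n\ge k\ge1$,
\begin{equation}\label{eq:main}
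 \boxed{\;\mathcal R_{\rm bb}\asymp\min\left\{1,\ \Big(\frac{\tau k}{n}\Big)^{2/3}+\tau\sqrt{\frac{k}{nd}}\right\},\qquad\mathcal R_{\rm lat}\asymp\frac kn\;}
\end{equation}
where $\asymp$ means equality up to universal constant factors. The first rate is attained by KSE with the width \eqref{eq:width}. The second is attained by regression on the joint score.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and \ref{app:lower}. We make three observations.

\medskip\noindent\textbf{1.~~Latent information is worth a factor $\tau$.} For $\tau\le d$ and a fixed small error, the two worst-case budgets are of order $\tau k$ and $k$. The dimension enters only through the charge. The gap widens as the required error decreases.

\medskip\noindent\textbf{2.~~KSE is minimax optimal.} A single nonadaptive Gaussian sample matches the lower bound. No other kernel, loss, architecture or sequential design improves on it by more than a constant over this class.

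\medskip\noindent\textbf{3.~~There are two regimes.} For $n\le kd^3/\tau^2$ the term $(\tau k/n)^{2/3}$ dominates. Its lower bound comes from simulators in which large displacements stop producing the relevant events. For larger $n$ the other term dominates, and it comes from small ripples of $p$ as a function of $\Th$.

\subsection{Task 2: Measuring the Parameters}\label{sec:task2}

A measurement does not have to pass through the score, and it can use the observed data to decide where to simulate. We now show that this freedom does not remove the factor $\tau$.

We observe $N$ independent events at $\Th_{\rm true}=L\h/\sqrt N$, where $\h\sim\mathcal N(\zero,\Id)$ and $L$ is a fixed prior width. For an estimate $\hat\h$, put
\begin{equation}
 \mathcal D\equiv\Big[\tfrac1d\E|\hat\h-\h|^2\Big]^{1/2},\qquad
 \mathcal D_*\equiv\Big[\tfrac1d\tr\big(\Id+L^2I(\zero)\big)^{-1}\Big]^{1/2}.
\end{equation}
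The benchmark $\mathcal D_*$ is the Bayes error in the limiting Gaussian experiment with a known likelihood. We call a measurement efficient when $\mathcal D-\mathcal D_*$ is below a fixed tolerance smaller than $1/10$.

\begin{theorem}\label{thm:measure}
There is a universal $L_0\ge1$ with the following property. Let $L\ge L_0$, $\ln^2d\le\tau\le d$ and $N\ge4L^2d$. Consider the simulators in $\mathcal S(\F,\tau)$ with $I(\zero)\preceq\Id$.

\noindent(a) For every $\F$ and $n\ge2k$, there is a black-box procedure that satisfies, for all these simulators,
\begin{equation}\label{eq:measure}
 \boxed{\;\mathcal D\le\mathcal D_*+C_L\left[\Big(\frac{\tau k}{n}\Big)^{1/4}+\sqrt{\frac Nn}+\frac{\tau\ln N}{\sqrt N}\right].}
\end{equation}
A latent procedure satisfies the same bound with $(k/n)^{1/2}$ in place of $(\tau k/n)^{1/4}$.

\noindent(b) If $n\le c_L(N+\tau k)$, there is an $\F$ for which every black-box procedure has $\mathcal D\ge\mathcal D_*+1/10$ on one of these simulators. The calls may depend on the observed data.
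\end{theorem}

Once $N$ is large enough that the last term of \eqref{eq:measure} is negligible, the worst-case black-box budget is therefore of order $N+\tau k$. The term $N$ is the familiar cost of finite Monte Carlo statistics. Latent information lowers the order of the budget when $\tau k\gg N$, and by at least the order of $\tau$ when $k\ge N$. The proof is in Appendix~\ref{app:measure}.

\subsection{Task 3: Additive Noise and an Unknown Detector}\label{sec:task3}

The simulators used in the lower bounds above are built to have a prescribed charge. The same obstruction is present in ordinary location models. Let $\nu$ be a positive $C^2$ density on $\R$ with $I_\nu\equiv\int\nu'^2/\nu<\infty$ and $\int\nu''^2/\nu<\infty$. Gaussian, logistic and Student densities all qualify. Consider
\begin{equation}\label{eq:location}
 \x=G(b,\Th+\z).
\end{equation}
Here the $z_i$ are independent with density $\nu$, the category $b$ is independent and uniform on $\{1,\dots,k\}$, and $G$ is an unknown bimeasurable bijection. We keep \eqref{eq:real}, but allow unbounded candidates.

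\begin{theorem}\label{thm:noise}
Fix $0<\varepsilon\le I_\nu/8$. In the worst case over $\F$ and $G$, achieving $\E\Err(\hat\s)\le\varepsilon$ for \eqref{eq:location} takes between $c_\nu k\sqrt d$ and $C_{\nu,\varepsilon}k\sqrt d$ black-box calls. KSE with clipped candidates and $\lambda$ of order $d^{-1/4}$ attains the upper bound. Procedures that displace at most $q$ parameters per call need at least $c_\nu kd/q$ calls. With joint scores, $C_{\nu,\varepsilon}k$ calls suffice.
\end{theorem}

The proof is in Appendix~\ref{app:noise}.

\section{Conclusions and Outlook}\label{sec:conclusions}

We have determined the minimax cost of learning a score with and without latent information, under the assumptions \eqref{eq:class}. A black box carries information about the score only through displaced events, and displacement changes which events are produced. The inferostatic charge measures this conflict. It sets the optimal kernel width, the optimal error, and the budget for an efficient local measurement.

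The lower bounds are worst-case statements at a prescribed reference point, with complexity counted per output. Known structure shared between outputs can reduce the cost. We claim no comparable gap for errors averaged over a broad prior, where score matching gives an unbiased loss without displacing the events \cite{hyvarinen,jiang}. Our black box also offers no control of its random seed and no pathwise derivatives. The sharp rate for $\tau<\ln^2d$ remains open, as does the question of whether the delta kernel recommended in \cite{source} also attains \eqref{eq:main}.

\appendix

\section{Derivation of the Upper Bounds}\label{app:upper}

\subsection{Heat Flow in Parameter Space}\label{app:heat}

For bounded measurable $f$, let $M(\Th)\equiv\int d\x\,f\,p$. It is continuous by Scheff\'e's lemma. By Fubini's theorem, its distributional derivatives are $\nabla M=\int d\x\,f\,\s\,p$ and $\Delta M=\int d\x\,f\rho\,p$. In particular $|\Delta M|\le\tau\sup|f|$. The gradient is continuous by Vitali's theorem, because $\int_A|\nabla p|\le(\tr I\int_Ap)^{1/2}$ for every set $A$. Hence $M$ is $C^1$.

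Let $H_tg(\Th)\equiv\E g(\Th+\sqrt t\,\bm\zeta)$, with $\bm\zeta$ standard Gaussian. For bounded $g$,
\begin{equation}\label{eq:smooth}
 \nabla H_tg=\frac{\E[\bm\zeta\,g(\Th+\sqrt t\,\bm\zeta)]}{\sqrt t},\qquad
 |\nabla H_tg|\le\frac{\sup|g|}{\sqrt t},\qquad
 \|\nabla^2H_tg\|_F\le\frac{\sqrt2\sup|g|}{t}.
\end{equation}
The last bound follows from $\nabla^2H_tg=\E[(\bm\zeta\bm\zeta^\top-\Id)g]/t$ and $\var(\bm\zeta^\top A\bm\zeta)=2\|A\|_F^2$ for symmetric $A$. The heat equation gives
\begin{equation}\label{eq:duhamel}
 H_tM-M=\frac12\int_0^tdt'\,H_{t'}\Delta M,
\end{equation}
first as distributions and then pointwise by continuity. By \eqref{eq:smooth}, we may take the gradient under the integral. Evaluating \eqref{eq:duhamel} and its gradient at the origin, and summing over components in the second case, we get
\begin{subequations}
\begin{align}
 \E_tf-\E_0f&=\frac12\int_0^tdt'\,\E_{t'}[f\rho],\label{eq:idA}\\
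 \E_t[\f\cdot\y]-\E_0[\f\cdot\s_0]&=\frac12\int_0^t\frac{dt'}{t'}\,\E_{t'}[(\f\cdot\Th)\,\rho].\label{eq:idB}
\end{align}
\end{subequations}
Apply \eqref{eq:idA} to $|\f|^2$. By Cauchy--Schwarz, the derivative of $\|\f\|_t^2$ is at most $\frac\tau2\sup|\f|\,\|\f\|_t$ in absolute value. Therefore
\begin{equation}\label{eq:shift}
 \big|\,\|\f\|_t-\|\f\|_{t'}\big|\le\frac\tau4\,|t-t'|\,\sup|\f| .
\end{equation}

We also need a form of the uncertainty principle. Let $\Th\sim\mathcal N(\bm\mu,t\,\Id)$ and $\vartheta=\bv\cdot(\Th-\bm\mu)$. For each fixed $\x$,
\begin{equation}\label{eq:uncertainty}
 \E[\vartheta^2p]\le2t|\bv|^2\E[p]+t^2\E[(\bv\cdot\s)^2p].
\end{equation}
Indeed, for compactly supported $\psi\in C^1$, Gaussian integration by parts gives
\[
 \E[\vartheta^2\psi^2]=t|\bv|^2\E\psi^2+2t\E[\vartheta\psi\,\bv\cdot\nabla\psi]
 \le t|\bv|^2\E\psi^2+\tfrac12\E[\vartheta^2\psi^2]+2t^2\E(\bv\cdot\nabla\psi)^2 .
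\]
Take $\psi$ to be $\sqrt p$ times a smooth cutoff, and remove the cutoff using Fatou's lemma.

Now put $\bm\mu=\zero$ and $\bv=\f(\x)$ in \eqref{eq:uncertainty} and integrate over $\x$. Applying Cauchy--Schwarz to \eqref{eq:idB} then gives
\begin{equation}\label{eq:weakbias}
 \big|\E_t[\f\cdot\y]-\E_0[\f\cdot\s_0]\big|\le\frac\tau2\int_0^tdt'\left[\sqrt{\frac2{t'}}\,\|\f\|_{t'}+\big(\E_{t'}(\f\cdot\s)^2\big)^{1/2}\right].
\end{equation}

\subsection{Proofs}

\subsubsection*{Proof of Proposition~\ref{prop:transfer}}
Gaussian integration by parts shows that $\sk=\E_t[\s(\x\cond\Th)\,|\,\x]$, so its components lie in $[-1,1]$. Put $\f=\sk-\s_0$ and $\beta=\tau(\sqrt{2t}+t\sqrt d)$. Then
\[
 \|\f\|_t^2=\big(\E_t[\f\cdot\y]-\E_0[\f\cdot\s_0]\big)-\big(\E_t[\f\cdot\s_0]-\E_0[\f\cdot\s_0]\big).
\]
Bound the first bracket by \eqref{eq:weakbias} and the second by \eqref{eq:idA}, using $|\s|\le\sqrt d$. Together with \eqref{eq:shift} and $|\f|\le2\sqrt d$, this yields
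\[
 \|\f\|_t^2\le\beta\max_{t'\le t}\|\f\|_{t'}\le\beta\big(\|\f\|_t+\beta/2\big).
\]
Hence $\|\sk-\s_0\|_t\le3\beta/2$. A second use of \eqref{eq:shift} shows that every $\hat\s$ with components in $[-1,1]$ satisfies
\begin{equation}\label{eq:twosided}
 \big|\,\|\hat\s-\s_0\|_0-\|\hat\s-\sk\|_t\big|\le2\beta .
\end{equation}
Dividing by $\sqrt d$ gives \eqref{eq:transfer}.\qed

\subsubsection*{Proof of Proposition~\ref{prop:ls}}
We first recall a standard least squares bound. Suppose that $f_*=\E[y\,|\,\x]$ takes values in $[-1,1]$, and that $\E[e^{a(y-f_*)}\,|\,\x]\le e^{a^2V/2}$ for all real $a$, where $V\ge1$. Then the least squares choice $\hat f\in\F_i$ obeys
\begin{equation}\label{eq:erm}
 \E\|\hat f-f_*\|^2\le4\min_{f\in\F_i}\|f-f_*\|^2+16Vk/n,
\end{equation}
where the norm is that of the training distribution. To see this, put $Z_f=(y-f)^2-(y-f_*)^2$ and $a=1/(4V)$. Then
\[
 \E e^{-aZ_f}\le\E e^{-a(f-f_*)^2/2}\le1-\tfrac a4\|f-f_*\|^2 .
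\]
So the sample means satisfy $\E\exp[an(\frac14\|f-f_*\|^2-\bar Z_f)]\le1$. By Jensen's inequality, $\E\max_f(\frac14\|f-f_*\|^2-\bar Z_f)\le k/(an)$. Since $\E\bar Z_{\hat f}\le\min_f\|f-f_*\|^2$, the bound follows.

For KSE, the second derivative of $a\mapsto\ln\E_t[e^{ay_i}\,|\,\x]$ is the variance of $\theta_i/t$ under the law proportional to $p(\x\cond\Th)$ times a Gaussian of covariance $t\,\Id$, shifted by $a$ along axis $i$. By \eqref{eq:uncertainty} and \eqref{eq:bounded}, this variance is at most $(2t+t^2)/t^2\le3/t$. So \eqref{eq:erm} holds with $V=3/t$. Summing over $i$ and applying \eqref{eq:twosided} on both sides proves \eqref{eq:fast}.

For \eqref{eq:slow}, equations \eqref{eq:idA} and \eqref{eq:weakbias} show that every $\f\in\F$ satisfies
\[
 \frac1d\Big|\E_t\big[|\f|^2-2\f\cdot\y\big]-\big(\|\f-\s_0\|_0^2-\|\s_0\|_0^2\big)\Big|\le CB^2\big(\tau t+\tau\sqrt{t/d}\big).
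\]
Since $y_i\sim\mathcal N(0,1/t)$, each variable $f_i^2-2f_iy_i$ is sub-Gaussian with scale $CB^2/\sqrt t$. The expected maximum over $\F_i$ of the absolute deviation of its sample mean is therefore at most $CB^2\sqrt{k/(nt)}$. Comparing $\hat\s$ with the best candidate gives \eqref{eq:slow}.\qed

\subsubsection*{Proof of the upper bounds in Theorem~\ref{thm:main}}
With the width \eqref{eq:width}, each of the last two terms of \eqref{eq:fast} is at most
\[
 \frac{k}{n\lambda^2}=\max\left\{\Big(\frac{\tau k}n\Big)^{2/3},\ \tau\sqrt{\frac k{nd}}\right\}.
\]
The first term vanishes by \eqref{eq:real}, and $\Err\le4$ always. For latent procedures, simulate at the origin and use the joint score as the target. By Hoeffding's lemma, \eqref{eq:erm} applies with $V=1$ and $f_*=s_{0,i}$.\qed

\section{Derivation of the Lower Bounds for the Score}\label{app:lower}

\subsection{Information per Call}

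Let $\T$ be the transcript of a procedure, including its own random choices.

\begin{lemma}\label{lem:capacity}
Let $\sigma$ be uniform on $\{\pm1\}^K$, and let $p_\sigma$ and $\bar p$ be simulators. Suppose that $\KL\big(p_\sigma(\cdot\cond\Th)\,\|\,\bar p(\cdot\cond\Th)\big)\le\kappa$ for every $\sigma$ and every $\Th$ the procedure can choose. After $n$ black-box calls to $p_\sigma$,
\begin{equation}
 \sum_{j=1}^K\E\big(\E[\sigma_j\,|\,\T]\big)^2\le2n\kappa,\qquad\text{that is,}\qquad\frac1K\sum_{j=1}^K\E\var(\sigma_j\,|\,\T)\ge1-\frac{2n\kappa}K .
\end{equation}
\end{lemma}

\begin{proof}
Given the past and the chosen parameter, the mutual information between $\sigma$ and the next event is at most the average divergence from any fixed law. It is thus at most $\kappa$. By the chain rule, the information between $\sigma$ and $\T$ is at most $n\kappa$. The signs are independent, so this also bounds the sum over $j$ of the information between $\sigma_j$ and $\T$. By Pinsker's inequality, the $j$-th term is at least $\frac12\E(\E[\sigma_j\,|\,\T])^2$.
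\end{proof}

\subsection{A Family of Hard Simulators}

An event is either rejected, $\x=\varnothing$, or is a pair $(b,\bu)$ with $b\in\{1,\dots,k\}$ and $\bu\in\{\pm1\}^d$. Take a smooth acceptance $0<\gamma(\Th)\le1/2$ that is even in each coordinate, and a smooth odd function $g$ with $|g|\le1/2$. For $\sigma\in\{\pm1\}^{k\times d}$, let
\begin{equation}\label{eq:hard}
 p_\sigma(b,\bu\cond\Th)=\frac{\gamma(\Th)}k\prod_{i=1}^d\frac{1+\sigma_{bi}u_i\,g(\theta_i)}2,\qquad p_\sigma(\varnothing\cond\Th)=1-\gamma(\Th).
\end{equation}
At the origin, the distribution does not depend on $\sigma$. The score there is $s_{0,i}=g'(0)\sigma_{bi}u_i$ on accepted events and zero on $\varnothing$. This gives $2^k$ candidates for each component. At every $\Th$,
\begin{equation}\label{eq:hardscore}
 |s_i|\le|\partial_i\ln\gamma|+2|g'(\theta_i)| .
\end{equation}
On accepted events, the charge is
\[
 \rho=\frac{\Delta\gamma}\gamma+\sum_i\big[2g'(\theta_i)\,\partial_i\ln\gamma+g''(\theta_i)\big]\,\xi_i,\qquad\xi_i\equiv\frac{\sigma_{bi}u_i}{1+\sigma_{bi}u_ig(\theta_i)} .
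\]
Given $b$, the $\xi_i$ are independent, with mean zero and variance $1/(1-g^2)\le4/3$. On $\varnothing$ the charge is $-\Delta\gamma/(1-\gamma)$. Hence
\begin{equation}\label{eq:hardcharge}
 \int p_\sigma\rho^2\le2\gamma\left[\Big(\frac{\Delta\gamma}\gamma\Big)^2+\sum_i\big(2g'(\theta_i)\,\partial_i\ln\gamma+g''(\theta_i)\big)^2\right].
\end{equation}
Let $\bar p$ be \eqref{eq:hard} with $g=0$. A random sign of mean $g$ has divergence at most $g^2$ from a uniform sign, so Lemma~\ref{lem:capacity} applies with
\begin{equation}\label{eq:kappa}
 \kappa=\sup_{\Th}\;\gamma(\Th)\sum_ig^2(\theta_i).
\end{equation}
At an accepted event, the expected squared error of any $\hat s_i$ is at least $g'(0)^2\E\var(\sigma_{bi}\,|\,\T)$. For uniform $\sigma$, every black-box procedure therefore has
\begin{equation}\label{eq:hardrisk}
 \E\Err(\hat\s)\ge\frac{\gamma(\zero)g'(0)^2}{kd}\sum_{b,i}\E\var(\sigma_{bi}\,|\,\T)\ge\gamma(\zero)\,g'(0)^2\Big(1-\frac{2n\kappa}{kd}\Big).
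\end{equation}

We now choose an acceptance that closes when the displacement becomes informative. It must also close before many of the $g(\theta_i)$ bend, since bending contributes to the charge.

\begin{lemma}\label{lem:gate}
There is a universal $c_0\in(0,1/5]$ with the following property. For $0<\eta\le1$ and $\ln^2d\le T\le d$, one can choose $\gamma$ and $g$ so that
\[
 |s_i|\le1,\qquad\int p_\sigma\rho^2\le\eta T^2,\qquad\kappa\le\frac{\eta d}{20T},\qquad\gamma\le\gamma(\zero)=\frac\eta2,\qquad g'(0)=\frac{c_0}2 .
\]
\end{lemma}

\begin{proof}
Let $m=1+\lceil\log_4d\rceil$, so that $4^{1-m}\le1/d$ and $m\le3\ln d$. Let $v$ solve $v''=-mv^{2m-1}$ with $v(0)=0$ and $v'(0)=1$. Then $v'^2+v^{2m}=1$. So $v$ is a smooth odd function on $\R$ with $|v|,|v'|\le1$. Define
\begin{equation}\label{eq:gate}
 w=\frac Tdv^2+\frac{v^{2m}}m,\qquad W=\sum_iw(c_0\theta_i),\qquad\gamma=\frac\eta2e^{-W},\qquad g(\theta)=\frac{v(c_0\theta)}2 .
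\end{equation}
The derivatives of $w$ are
\[
 w'=\frac{2T}dvv'+2v^{2m-1}v',\qquad w''=\frac{2T}d(v'^2-mv^{2m})+2(2m-1)v^{2m-2}v'^2-2mv^{4m-2}.
\]
Separating the cases $|v|\le1/2$ and $|v|>1/2$ gives $v^{2m-2}\le1/d+4v^{2m}$. Since $v^{2m}\le mw$ and $T\le d$,
\[
 |w'|\le4|v|,\qquad w'^2\le8mw,\qquad v''^2\le m^3w,\qquad|w''|\le\frac{2T+4m}d+20m^2w .
\]
By \eqref{eq:hardscore}, $|s_i|\le5c_0\le1$. Next, $\Delta\gamma/\gamma=c_0^2\sum_i(w'^2-w'')$, so \eqref{eq:hardcharge} gives
\[
 \int p_\sigma\rho^2\le c_0^4\,\eta\,e^{-W}\Big[(2T+4m+28m^2W)^2+17m^3W\Big]\le Cc_0^4\,\eta\,T^2 .
\]
The last step uses $m^2\le9T$ and the boundedness of $(1+W)^2e^{-W}$. Choose $c_0$ so that $Cc_0^4\le1$. Finally, $\gamma\sum_ig^2(\theta_i)\le\frac{\eta d}{8T}We^{-W}\le\frac{\eta d}{20T}$.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

\noindent\textbf{The term $\tau\sqrt{k/(nd)}$.} Take $\gamma=1/2$ and $g(\theta)=(a/\omega)\sin\omega\theta$, where
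\[
 a^2=\min\left\{\frac14,\ \frac\tau2\sqrt{\frac k{nd}}\right\},\qquad\omega=\frac{\tau}{a\sqrt d}.
\]
Then $|g|\le\frac12\sqrt{k/n}\le\frac12$. By \eqref{eq:hardscore} and \eqref{eq:hardcharge}, $|s_i|\le2a\le1$ and $\int p_\sigma\rho^2\le da^2\omega^2=\tau^2$. Since $\kappa\le kd/(8n)$, equation \eqref{eq:hardrisk} gives $\mathcal R_{\rm bb}\ge3a^2/8$.

\medskip\noindent\textbf{The term $(\tau k/n)^{2/3}$.} Put $\eta=\min\{1,(\tau k/n)^{2/3}\}$ and $T=\tau/\sqrt\eta\ge\ln^2d$. If $T\le d$, use Lemma~\ref{lem:gate}. The resulting simulators satisfy \eqref{eq:class}, and
\[
 \frac{2n\kappa}{kd}\le\frac{n\eta^{3/2}}{10\,\tau k}\le\frac1{10}.
\]
Thus \eqref{eq:hardrisk} gives $\mathcal R_{\rm bb}\ge c\eta$. If $T>d$, then
\[
 \tau\sqrt{\frac k{nd}}=\sqrt{\frac\tau d}\,\sqrt{\frac{\tau k}n}\ge\eta^{1/4}\eta^{3/4}=\eta,
\]
so the first construction already gives $\mathcal R_{\rm bb}\ge c\eta$. The two bounds together prove the black-box claim.

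\medskip\noindent\textbf{Latent procedures.} Use Lemma~\ref{lem:gate} with $\eta=k/n$ and $T=\ln^2d$, and take $\z=\x$. Each call lands in category $b$ with conditional probability at most $1/(2n)$. So with probability at least $1/2$, that category is never seen. For any event outside it, the entire function $\Th\mapsto p_\sigma(\x\cond\Th)$ is independent of row $b$ of $\sigma$. An unseen row therefore keeps its uniform distribution. The first inequality in \eqref{eq:hardrisk} now gives $\mathcal R_{\rm lat}\ge c_0^2k/(16n)$.\qed

\section{Derivation of the Measurement Bounds}\label{app:measure}

Put $\delta=L/\sqrt N$, so that $\Th_{\rm true}=\delta\h$ and $\delta^2\le1/(4d)$. Let $\mathcal X=(\x_1,\dots,\x_N)$ be the observed data.

\subsection{Linear Response}

For $|f|\le1$, $t\le1/4$ and $\Th\sim\mathcal N(\zero,t\,\Id)$, the function $M$ of Appendix~\ref{app:heat} satisfies
\begin{equation}\label{eq:linear}
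 \Big(\E\big[M(\Th)-M(\zero)-\nabla M(\zero)\cdot\Th\big]^2\Big)^{1/2}\le C\tau\,t\ln(1/t).
\end{equation}
To prove this, write $M_t=H_tM$. By \eqref{eq:smooth} and \eqref{eq:duhamel},
\[
 |M_t-M|\le\tau t/2,\qquad|M_{2t}(\zero)-M(\zero)|\le\tau t,\qquad|\nabla M_{2t}(\zero)-\nabla M(\zero)|\le\tau\sqrt{2t}.
\]
Also $M_t=H_1M-\frac12\int_t^1dt'\,H_{t'}\Delta M$, so $\|\nabla^2M_t\|_F\le\sqrt2\,[1+\frac\tau2\ln(1/t)]$. The means of $M_t(\Th)$ and $\nabla M_t(\Th)$ are $M_{2t}(\zero)$ and $\nabla M_{2t}(\zero)$. Two applications of the Gaussian Poincar\'e inequality $\var F\le t\E|\nabla F|^2$ give
\[
 \E\big[M_t(\Th)-M_{2t}(\zero)-\nabla M_{2t}(\zero)\cdot\Th\big]^2\le t^2\sup\|\nabla^2M_t\|_F^2 .
\]
Since $\tau\ge1$, the triangle inequality gives \eqref{eq:linear}.

\subsection{Proof of Theorem~\ref{thm:measure}(a)}

Use half of the calls to obtain $\hat\s$ as in Theorem~\ref{thm:main}. Make the other calls at the origin, and let $\hat{\bm\mu}$ and $\hat I$ be the sample means of $\hat\s$ and $\hat\s\hat\s^\top$ over them. The estimate is
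\begin{equation}
 \hat\h=\hat A\hat{\bm U},\qquad\hat A=(\Id+L^2\hat I)^{-1},\qquad\hat{\bm U}=L\sqrt N\Big(\frac1N\sum_{j=1}^N\hat\s(\x_j)-\hat{\bm\mu}\Big).
\end{equation}
Write $\rms{\cdot}=(\E|\cdot|^2/d)^{1/2}$, $\e=\hat\s-\s_0$, $J=L^2I(\zero)$ and $A=(\Id+J)^{-1}$. Also put
\[
 \epsilon_N=\frac{\tau\ln N}{\sqrt N},\qquad\epsilon=\sqrt{\E\Err(\hat\s)}+\sqrt{N/n}+\epsilon_N .
\]
For a function $\f$ chosen independently of $(\h,\mathcal X)$, decompose
\begin{equation}\label{eq:decomp}
 \bm U[\f]\equiv L\sqrt N\Big(\frac1N\sum_j\f(\x_j)-\E_0\f\Big)=L^2\E_0[\f\s_0^\top]\,\h+\bm\Xi[\f]+\bm R[\f].
\end{equation}
Here $\bm\Xi[\f]$ is the fluctuation around the conditional mean given $\h$, and $\bm R[\f]$ is the nonlinear part of that mean. All terms are linear in $\f$. By \eqref{eq:shift} and \eqref{eq:linear}, for fixed $\f$,
\begin{equation}\label{eq:pieces}
 \rms{\bm\Xi[\f]}\le\frac{L\|\f\|_0}{\sqrt d}+C_L\epsilon_N\ \text{ if }|\f|\le2\sqrt d,\qquad\rms{\bm R[\f]}\le C_L\epsilon_N\ \text{ if all }|f_i|\le2 .
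\end{equation}
We will also use the following consequence of Cauchy--Schwarz, applied to each column:
\begin{equation}\label{eq:cs}
 \|\E_0[\f\e^\top]\|_F\le\|\E_0[\f\f^\top]\|_{\rm op}^{1/2}\,\|\e\|_0 .
\end{equation}

\noindent\textbf{The ideal estimate.} We have $A\bm U[\s_0]-\h=-A\h+\bm\Xi[A\s_0]+A\bm R[\s_0]$. The first two terms are uncorrelated, and $\tr A^2+\tr AJA=\tr A$. So \eqref{eq:pieces} gives $\rms{A\bm U[\s_0]-\h}\le\mathcal D_*+C_L\epsilon_N$.

\medskip\noindent\textbf{The learned statistic.} We have $\hat{\bm U}-\bm U[\s_0]=\bm U[\e]+L\sqrt N(\E_0\hat\s-\hat{\bm\mu})$. By \eqref{eq:decomp}--\eqref{eq:cs} and $I(\zero)\preceq\Id$, its rms norm is at most $C_L\epsilon$.

\medskip\noindent\textbf{The learned matrix.} Let $I'=\E_0[\hat\s\hat\s^\top]$ and $A'=(\Id+L^2I')^{-1}$. Then
\[
 A-A'=L^2A'\big(\E_0[\hat\s\e^\top]+\E_0[\e\s_0^\top]\big)A .
\]
The second moment matrices of $LA'\hat\s$ and $LA\s_0$ are at most $\Id/4$. So \eqref{eq:cs} gives $\|A-A'\|_F\le L\|\e\|_0$. Moreover, $\|\hat A-A'\|_F\le L^2\|\hat I-I'\|_F$ and $\E\|\hat I-I'\|_F^2\le Cd^2/n\le CdN/n$. Thus $D=\hat A-A$ satisfies $\E\|D\|_F^2\le C_Ld\epsilon^2$. It also satisfies $\|D\|_{\rm op}\le1$ and is independent of $(\h,\mathcal X)$. By \eqref{eq:pieces}, $D\bm U[\s_0]=DJ\h+\bm\Xi[D\s_0]+D\bm R[\s_0]$ has rms norm at most $C_L\epsilon$.

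\medskip
Since $\hat\h=A\bm U[\s_0]+\hat A(\hat{\bm U}-\bm U[\s_0])+D\bm U[\s_0]$ and $\|\hat A\|_{\rm op}\le1$, we obtain $\mathcal D\le\mathcal D_*+C_L\epsilon$. For $\tau\le d$, Theorem~\ref{thm:main} bounds $\E\Err(\hat\s)$ by $C\sqrt{\tau k/n}$ for a black box and by $Ck/n$ with latent information.\qed

\subsection{Proof of Theorem~\ref{thm:measure}(b)}

It is enough to treat $n\le c_L\tau k$ and $n\le c_LN$ separately. Both cases use \eqref{eq:gate} with $\eta=1$ and $T=\tau$. In both we will check that $(c_0^2/20)\,\Id\preceq I(\zero)\preceq\Id$. For a large universal $L_0$ this gives $\mathcal D_*\le1/20$. It then suffices to show that $\mathcal D^2\ge1/40$ on average over the family.

\subsubsection*{The case $n\le c_L\tau k$}
Take $p_\sigma$ with uniform $\sigma$. Here $I(\zero)=(c_0^2/8)\,\Id$. The data alone cannot determine the sign of $h_i$, because reversing both $h_i$ and column $i$ of $\sigma$ leaves their law unchanged. We show that the simulations barely break this symmetry.

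We may assume that the procedure sees $\mathcal X$ first. Fix $i$. Let $\mathcal G$ consist of $\h$, $\mathcal X$, the random seed of the procedure, and all columns of $\sigma$ except the $i$-th. Given $\mathcal G$, the signs $\sigma_{1i},\dots,\sigma_{ki}$ are independent, because the likelihood factorizes. Call their means $\alpha_b$, and put $S_i=\sum_b\alpha_b^2$. Apply Lemma~\ref{lem:capacity} to the $N$ observed events, conditionally on $\h$ and the other columns, with a reference law in which only $g(\theta_i)$ is set to zero. This gives
\begin{equation}\label{eq:alpha}
 \E[S_i\,|\,\h]\le2N\gamma(\delta\h)\,g^2(\delta h_i)\le L^2h_i^2 .
\end{equation}

Let $P$ be the true joint law of $\mathcal G$ and $\T$. Let $Q$ be the law in which $\mathcal G$ is unchanged, but the simulator answers the calls using a fresh uniform $i$-th column. By the symmetry above,
\begin{equation}\label{eq:null}
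 \E_Q[\phi(\mathcal X,\T)\,h_i]=0\qquad\text{for every bounded }\phi .
\end{equation}

Condition on $\mathcal G$ and the past calls. The next parameter, the acceptance, the category $b$, and the $u_j$ with $j\ne i$ have the same law under $P$ and $Q$. Let $\beta_b$ be the current posterior mean, under $Q$, of the sign used for $u_i$ in category $b$. Given $b$, the mean of $u_i$ is $g(\theta_i)\beta_b$ under $Q$ and $g(\theta_i)\beta_b'$ under $P$. By Bayes' rule,
\[
 \beta_b'=\frac{\beta_b+\alpha_b}{1+\alpha_b\beta_b},\qquad|\beta_b'-\beta_b|=\frac{|\alpha_b|(1-\beta_b^2)}{1+\alpha_b\beta_b}\le2|\alpha_b| .
\]
A random sign of mean $a'$ has divergence at most $\frac43(a'-a)^2$ from one of mean $a$, if $|a|\le1/2$. The chain rule therefore gives
\[
 \KL\big(P(\cdot\,|\,\mathcal G)\,\|\,Q(\cdot\,|\,\mathcal G)\big)\le\frac{6S_i}k\E_P[V_i\,|\,\mathcal G],\qquad V_i\equiv\sum_{l=1}^n\gamma(\Th^{(l)})\,g^2(\theta_i^{(l)}),
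\]
where $\Th^{(l)}$ is the parameter of call $l$. By \eqref{eq:kappa} and Lemma~\ref{lem:gate}, $\sum_iV_i\le nd/(20\tau)$.

Let $\tilde h_i=\E_P[h_i\,|\,\mathcal X,\T]$, and take $\phi=\sign\tilde h_i$ in \eqref{eq:null}. Pinsker's inequality given $\mathcal G$, followed by Cauchy--Schwarz and \eqref{eq:alpha}, yields
\[
 \E|\tilde h_i|=\E_P[\phi h_i]\le\E\left[|h_i|\sqrt{\frac{12S_i}k\E_P[V_i\,|\,\mathcal G]}\right]\le6L\sqrt{\frac{\E_PV_i}k}.
\]
The average over $i$ is at most $2L\sqrt{n/(\tau k)}$. Since $\E\tilde h_i^4\le3$, H\"older's inequality bounds the average of $\E\tilde h_i^2$ by $C(L^2n/(\tau k))^{1/3}$. The posterior mean minimizes the squared error, so the average of $\mathcal D^2$ is at least $1-C(L^2n/(\tau k))^{1/3}$. This exceeds $1/40$ when $c_L$ is small.

\subsubsection*{The case $n\le c_LN$}
Let $p_+$ be the simulator with all signs positive. Consider $p_+(\x\cond\Th+\delta\bm a)$, with $\bm a$ uniform on $\{\pm1\}^d$. Translation preserves \eqref{eq:tau} and \eqref{eq:bounded}. Since $\gamma(\delta\bm a)$ does not depend on $\bm a$, the $i$-th score at the origin depends only on $a_i$. Two candidates per component therefore suffice.

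The Fisher matrix at the origin is
\[
 \frac{\nabla\gamma\,\nabla\gamma^\top}{\gamma(1-\gamma)}+\frac{\gamma\,g'(\delta)^2}{1-g(\delta)^2}\,\Id,
\]
with $\gamma$ evaluated at $\delta\bm a$. At that point $|v|\le c_0\delta$ and $W\le1/2$, so $\gamma\ge1/4$. The first term has norm at most $|\nabla\ln\gamma|^2\le16c_0^4d\delta^2\le4c_0^4$. The coefficient of $\Id$ lies between $c_0^2/20$ and $c_0^2/6$. This proves the required bounds on $I(\zero)$.

The law of the data depends only on $\h+\bm a$. Fix $i$, and reveal this vector and all $a_j$ with $j\ne i$ to the procedure. With probability at least $0.47$ we have $|h_i+a_i|\le1$. On this event, both values of $a_i$ have conditional probability at least $1/(1+e^2)>1/9$.

By \eqref{eq:bounded}, reversing $a_i$ changes the log-density of a call by at most $2\delta$. By Hoeffding's lemma, the divergence per call is at most $2\delta^2$. The two laws of $(\mathcal X,\T)$ are thus within total variation $\delta\sqrt n$, which is at most $1/2$ when $c_L$ is small. Any guess of $a_i$ is then wrong with probability at least $0.47/18>1/40$. If the guess $\sign(h_i+a_i-\hat h_i)$ is wrong, then $|\hat h_i-h_i|\ge1$. Hence the average of $\mathcal D^2$ is at least $1/40$.\qed

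\section{Derivation of the Bounds for Additive Noise}\label{app:noise}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:noise}}

The map $G$ is invertible, so the score equals the joint score and $\tr I=dI_\nu$. The charge is $\sum_i(\nu''/\nu)(z_i)$, a sum of independent centered variables. We may therefore take $\tau^2=d\int\nu''^2/\nu$.

At the origin, each $s_{0,i}$ has the law of $-(\nu'/\nu)(z_i)$. Choose $B=B(\nu,\varepsilon)\ge\max\{1,\sqrt{I_\nu}\}$ so that clipping this variable to $[-B,B]$ has mean-square error at most $\varepsilon/4$. Clip all candidates in the same way. In \eqref{eq:slow}, take $\lambda^2=c_{\nu,\varepsilon}/\sqrt d$ with a small constant, and then $n\ge C_{\nu,\varepsilon}k\sqrt d$. The resulting error is at most $\varepsilon$.

With joint scores, use the clipped score as a noiseless target. Applying \eqref{eq:erm} after division by $B$ shows that $CB^2k/\varepsilon$ calls suffice.\qed

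\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:noise}}

The density is bounded, with $\bar\nu\equiv\sup\nu\le\int|\nu'|\le\sqrt{I_\nu}$. Let $\chi(u)=\int\nu^2-\nu(u)$, so that $|\chi|\le\bar\nu$. Then
\begin{equation}\label{eq:drift}
 \E\chi(\theta+z_i)=\frac12\int du\,\big[\nu(u-\theta)-\nu(u)\big]^2\ge c_\nu\min\{\theta^2,1\}.
\end{equation}
Indeed, the integral is continuous, is positive for $\theta\ne0$, and has a positive limit at infinity. By Plancherel's theorem and Fatou's lemma, it is at least a multiple of $\theta^2$ near zero.

Write $\bu=\Th+\z$, and define the permutation-invariant set
\[
 \mathcal A=\Big\{\bu:\ \sum_i\chi(u_i)\le4\bar\nu\sqrt d\Big\}.
\]
It plays the role of the acceptance in \eqref{eq:hard}. Let $d'=\lfloor d/2\rfloor$ and $\sigma\in\{\pm1\}^{k\times d'}$. If $\bu\in\mathcal A$, the detector $G_\sigma$ exchanges $u_{2j-1}$ and $u_{2j}$ for each $j$ with $\sigma_{bj}=-1$. Otherwise it returns $(b,\bu)$ unchanged. This map is an involution. The reference distribution does not depend on $\sigma$, and each score component has at most $2^k$ candidates.

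\medskip\noindent\textbf{Information per call.} Let $\bar p$ be the average of the $p_\sigma$. By symmetry, the divergence from $\bar p$ is the same for every $\sigma$, so take all signs positive. Let $a_j$ be the density of the $j$-th pair at $\Th$, and let $a_j'$ be that density with its arguments exchanged. Then
\[
 \KL(p_\sigma\,\|\,\bar p)=\sum_{j=1}^{d'}\E\left[\mathbf 1_{\mathcal A}(\bu)\ln\frac{2a_j}{a_j+a_j'}\right].
\]
Condition on the coordinates outside pair $j$. The section of $\mathcal A$ is symmetric under the exchange. So the $j$-th term is the integral over this section of
\[
 \frac12\left[a_j\ln\frac{2a_j}{a_j+a_j'}+a_j'\ln\frac{2a_j'}{a_j+a_j'}\right]\le\frac{(a_j-a_j')^2}{2(a_j+a_j')}\le\Big(\sqrt{a_j}-\sqrt{a_j'}\Big)^2 .
\]
We have $\int(\sqrt{\nu(u-\theta)}-\sqrt{\nu(u)})^2du\le\min\{I_\nu\theta^2/4,2\}$. By the triangle inequality, the integral over the section is thus at most $C_\nu(\min\{\theta_{2j-1}^2,1\}+\min\{\theta_{2j}^2,1\})$. A nonempty section also forces $\sum_i\chi(u_i)\le8\bar\nu\sqrt d$, whatever the value of the pair. Writing $V=\sum_i\min\{\theta_i^2,1\}$, we obtain
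\[
 \KL(p_\sigma\,\|\,\bar p)\le C_\nu V\,\Pr\Big[\sum_i\chi(u_i)\le8\bar\nu\sqrt d\Big].
\]
By \eqref{eq:drift}, the sum has mean at least $c_\nu V$, and its variance is at most $\bar\nu^2d$. Chebyshev's inequality bounds the probability by $\min\{1,C_\nu d/V^2\}$. Lemma~\ref{lem:capacity} therefore applies with $\kappa=C_\nu\sqrt d$. If at most $q$ parameters are displaced, then $V\le q$ and it applies with $\kappa=C_\nu q$.

\medskip\noindent\textbf{Error.} Let $\psi=-\nu'/\nu$. At an observed event $(b,\bu)$ with $\bu\in\mathcal A$, the $j$-th pair of scores is $(\psi(u_{2j-1}),\psi(u_{2j}))$, in an order set by $\sigma_{bj}$. Their posterior variances add up to
\[
 \tfrac12\big[\psi(u_{2j-1})-\psi(u_{2j})\big]^2\var(\sigma_{bj}\,|\,\T).
\]
The factor multiplying the variance has mean $I_\nu$ at the origin. There the $\chi(u_i)$ are centered. So with probability at least $3/4$, independently of the pair, their sum over the other coordinates is at most $2\bar\nu\sqrt d$. In that case $\bu\in\mathcal A$. Since $d'/d\ge1/3$, Lemma~\ref{lem:capacity} gives
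\[
 \E\Err(\hat\s)\ge\frac{I_\nu}4\Big(1-\frac{2n\kappa}{kd'}\Big).
\]
An error of at most $I_\nu/8$ thus requires $n\ge kd'/(4\kappa)$. The two values of $\kappa$ give the two lower bounds.\qed

\begin{thebibliography}{99}
\bibitem{frontier} K.~Cranmer, J.~Brehmer and G.~Louppe, \emph{The frontier of simulation-based inference}, Proc. Natl. Acad. Sci. \textbf{117}, 30055 (2020).
\bibitem{gold} J.~Brehmer, G.~Louppe, J.~Pavez and K.~Cranmer, \emph{Mining gold from implicit models to improve likelihood-free inference}, Proc. Natl. Acad. Sci. \textbf{117}, 5242 (2020), arXiv:1805.12244.
\bibitem{guide} J.~Brehmer, K.~Cranmer, G.~Louppe and J.~Pavez, \emph{A guide to constraining effective field theories with machine learning}, Phys. Rev. D \textbf{98}, 052004 (2018).
\bibitem{source} K.~Kong, K.~T.~Matchev, S.~Mrenna and P.~Shyamsundar, \emph{New machine learning techniques for simulation-based inference: InferoStatic Nets, Kernel Score Estimation, and Kernel Likelihood Ratio Estimation}, arXiv:2210.01680.
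\bibitem{snowstorm} M.~G.~Aartsen et al.\ (IceCube), \emph{Efficient propagation of systematic uncertainties from calibration to analysis with the SnowStorm method in IceCube}, arXiv:1909.01530.
\bibitem{khoo} S.~Khoo, Y.~Wang, S.~Liu and M.~Beaumont, \emph{Direct Fisher score estimation for likelihood maximization}, arXiv:2506.06542.
\bibitem{ko} J.~Ko and T.~Geffner, \emph{Latent target score matching, with an application to simulation-based inference}, arXiv:2602.07189.
\bibitem{shen} A.~Shen and M.~Kuusela, \emph{Keeping score: adaptive, tuning-free loss weighting for score-augmented neural ratio estimation}, arXiv:2605.12118.
\bibitem{spall} J.~C.~Spall, \emph{Multivariate stochastic approximation using a simultaneous perturbation gradient approximation}, IEEE Trans. Autom. Control \textbf{37}, 332 (1992).
\bibitem{roe} B.~P.~Roe, \emph{Statistical errors in Monte Carlo estimates of systematic errors}, Nucl. Instrum. Meth. A \textbf{570}, 159 (2007).
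\bibitem{duchi} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright and A.~Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Trans. Inf. Theory \textbf{61}, 2788 (2015).
\bibitem{alab} A.~Alabdulkareem and J.~Honorio, \emph{Information-theoretic lower bounds for zero-order stochastic gradient estimation}, arXiv:2003.13881.
\bibitem{lam} H.~Lam, H.~Li and X.~Zhang, \emph{Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations}, arXiv:2007.04443.
\bibitem{gerber} P.~R.~Gerber and Y.~Polyanskiy, \emph{Likelihood-free hypothesis testing}, arXiv:2211.01126.
\bibitem{tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer (2009).
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).
\bibitem{kl} B.~Klartag and J.~Lehec, \emph{Thin-shell bounds via parallel coupling}, arXiv:2507.15495.
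\bibitem{covert} B.~A.~Bash, D.~Goeckel and D.~Towsley, \emph{Limits of reliable communication with low probability of detection on AWGN channels}, IEEE J. Sel. Areas Commun. \textbf{31}, 1921 (2013).
\bibitem{hyvarinen} A.~Hyv\"arinen, \emph{Estimation of non-normalized statistical models by score matching}, J. Mach. Learn. Res. \textbf{6}, 695 (2005).
\bibitem{jiang} H.~Jiang, Y.~Wang and Y.~Yang, \emph{Likelihood-free inference via structured score matching}, arXiv:2603.29054.
\end{thebibliography}

\end{document}
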